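# Counting the Fixed Points near a Library Pair in Lightly Loaded Bidirectional Associative Memories with Unequal Layers and Gaussian Multiplicative Weight Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bidirectional associative memory (BAM) holds too many pairs to store them exactly, recall can still end near the desired pair. This paper determines how many different outputs are possible there. We consider $m$ random pairs stored by the outer product rule, layers of sizes $n$ and $p=rn$ with fixed $r>1$, and Gaussian multiplicative weight noise of fixed variance $\sigma^2>0$. Let
$$K=\frac2\pi\sqrt{np}\,\exp\Big(-\frac{n+p}{2(1+\sigma^2)m}\Big).$$
For every $\varepsilon>0$ there is $\alpha_0>0$ such that, if $m\le\alpha_0n$ and $K\to\infty$, the number of fixed points near a given pair lies between $2^{(1-\varepsilon)K}$ and $2^{(1+\varepsilon)K}$ with probability tending to one. In particular, it is exponential in $n$ at every sufficiently small linear load. These fixed points form an approximate cube, spanned by about $K$ bistable neurons of the smaller layer.

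## 1 Introduction

An associative memory should map the noisy versions of a stored item to a single output. The BAM of Kosko [1] attempts this by passing states back and forth between two layers, with $n$ and $p$ neurons, until a fixed point is reached. Leung, Sum and Wong [2] studied the effect of multiplicative weight noise of variance $\sigma^2$. They estimated that a stored pair, called a *library pair*, is itself a fixed point as long as the number $m$ of pairs is below $\min(n,p)/(2(1+\sigma^2)\log\min(n,p))$. This parallels the capacity of the Hopfield network [3].

The memory remains useful far beyond that load. For the Hopfield network, Newman [4] and Komlós and Paturi [5] proved that approximate retrieval survives when $m$ is a small multiple of $n$. Statistical mechanics predicts the same for BAM [6,7]. These results locate a region that traps the recall process, but they do not say how many outputs the region contains.

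Gardner [8] computed the *expected* number of Hopfield fixed points at each distance from a pattern, and found a narrow band of them near the pattern. An expectation gives only an upper bound for a typical network. The recent determination of the Hopfield free energy [9] does not count fixed points either. To our knowledge, the typical size of this band has not been determined in the literature for either model.

This paper determines it for BAM with $p=rn$, $r>1$, and Gaussian multiplicative noise with $\sigma>0$. The number of fixed points near a library pair is $2^{(1\pm\varepsilon)K}$, where
$$K=\frac2\pi\sqrt{np}\,\exp\Big(-\frac{n+p}{2(1+\sigma^2)m}\Big),\tag{1}$$
provided that $K\to\infty$ and $m\le\alpha_0(\varepsilon,r,\sigma)\,n$. This range starts just above $(n+p)/(2(1+\sigma^2)\log n)$ and extends to linear loads.

The cause is the feedback that a neuron receives from its own state through the other layer. This is the Onsager reaction [10], which appears as a self-coupling in self-consistent signal-to-noise analysis [6,11]. We prove that in the smaller layer it acts as a constant self-coupling, uniformly over the relevant states and up to few exceptional neurons. That part combines a contraction argument in the spirit of [5] with the cavity idea [12] of deleting neurons. It produces only approximate fixed points. To obtain exact ones, we use the weight noise to transfer fixed points between different weight matrices, and we count the possible exceptional sets. This counting is inspired by the encoding arguments of [13,14].

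Section 2 describes the model. Section 3 analyzes the local fields. Section 4 counts the fixed points, and Section 5 concludes.

## 2 BAM with Multiplicative Weight Noise

### 2.1 BAM

Layer $F_X$ has $n$ neurons and layer $F_Y$ has $p$ neurons. The library pairs $(X_h,Y_h)$, $h=1,\dots,m$, have independent equiprobable $\pm1$ components, and the nominal weights are $w_{ji}=\sum_hy_{jh}x_{ih}$.

With an implemented matrix $W$, recall alternates $y=\operatorname{sgn}(Wx)$ and $x=\operatorname{sgn}(W^Ty)$. A neuron with zero input keeps its state. Hence a bipolar pair $(x,y)$ is a fixed point exactly when
$$y_j(Wx)_j\ge0\quad\text{and}\quad x_i(W^Ty)_i\ge0\qquad\text{for all }i,j.\tag{2}$$
Let $\mathcal N$ be the number of fixed points for which $x$ differs from $X_1$ in at most $\rho_0n$ places. The constant $\rho_0=\rho_0(r)>0$ is chosen in Lemma 2.

### 2.2 Multiplicative Weight Noise

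The implemented weights are $(1+b_{ji})w_{ji}$, where the $b_{ji}$ are independent $N(0,\sigma^2)$ variables, independent of the library. They are drawn once and used in both directions.

Changing the signs of neurons, we may take $X_1$ and $Y_1$ to be all-one vectors $\mathbf 1$. After division by $s=\sqrt{(1+\sigma^2)m}$, the matrix is
$$W=H+b\circ H,\qquad H=(\mathbf 1\mathbf 1^T+\mathsf Y\mathsf X^T)/s.$$
Here $\circ$ is the entrywise product, and $\mathsf X,\mathsf Y$ are independent sign matrices with $m-1$ columns. Given $\mathsf X$, the rows $W_j$ are i.i.d. Given $\mathsf Y$, the columns are i.i.d. Within a row or a column, the entries of $H$ are i.i.d. and subgaussian, with second moment $1/(1+\sigma^2)$.

## 3 Analysis on the Local Fields

### 3.1 Basic Estimates

We use the following assumptions and notation.

- The numbers $r>1$, $\sigma>0$ and a small $\eta>0$ are fixed, and $p=rn$ up to rounding. Positive constants $c,C$ depend on $r,\sigma$ and may change from line to line.
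- Put $\ell=n/(2s^2)$. We assume that $K\to\infty$ and that $\ell$ exceeds a large constant $\ell_0(r,\sigma,\eta)$. Then $K\asymp ne^{-(1+r)\ell}$, and $\ell\le\log n$ for large $n$. Powers of $\ell$ are absorbed into factors $e^{-c\ell}$.
- Define
$$a_Y=\frac{p\,e^{-n/(2s^2)}}{\sqrt{2\pi n}},\qquad a_X=\frac{n\,e^{-p/(2s^2)}}{\sqrt{2\pi p}},\qquad R=2a_Y.$$
Thus $K=4a_Xa_Y$. Because $r>1$,
$$e^{c\ell}a_X\le\sqrt K\le e^{-c\ell}a_Y.\tag{3}$$
- Define
$$N_*=ne^{-\ell/4},\quad k=\ell^{10}K,\quad M=\ell^4a_Y\sqrt k,\quad \tau_Y=\ell^3\sqrt k,\quad \tau_X=\frac{k}{\ell a_X}=4\ell^9a_Y.$$
Both $k/M$ and $M/N_*$ are at most $e^{-c\ell}$.
- A *state* is a vector with entries in $[-1,1]$, and $\operatorname{dist}$ counts differing coordinates. A state $x$ is *close* if $\operatorname{dist}(x,\mathbf 1)\le N_*$. A vector is *$q$-sparse* if it has at most $q$ nonzero entries. Unmarked norms are Euclidean or operator norms.
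- "With high probability" (w.h.p.) means with probability tending to one. An event is *likely* if it fails with probability $o(e^{-5r\ell})$.

We use the standard Bernstein, bounded differences, Efron–Stein, Gaussian concentration and convex concentration inequalities [15]. We also use the following bound of Bandeira and van Handel [16]. If a $p\times n$ matrix has independent centered Gaussian entries with standard deviations $\sigma_{ji}$, its expected norm is at most
$$C\Big(\max_j\big(\textstyle\sum_i\sigma_{ji}^2\big)^{1/2}+\max_i\big(\sum_j\sigma_{ji}^2\big)^{1/2}+\max_{j,i}\sigma_{ji}\sqrt{\log n}\Big).\tag{4}$$
By Gaussian concentration, (4) with $\log n$ in place of $\sqrt{\log n}$ bounds the norm itself with probability $1-n^{-\omega(1)}$.

Lemma 1 describes a single row, and Lemma 2 describes blocks of $W$.

**Lemma 1.** On a likely event determined by $\mathsf X$, the following holds conditionally on $\mathsf X$. Let $x$ be a close state and let $\theta_1,\theta_2$ be $N_*$-sparse unit vectors. Put $U=\langle W_j,x\rangle$ and $\Theta_a=\langle W_j,\theta_a\rangle$.

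(a) For $w\ge0$, $\ \mathrm P(U\le w)\le2e^{w/s-\ell}$ and $\mathrm P(|\Theta_a|>w)\le2e^{-cw}$.

(b) There is a random variable $0\le\varphi\le C/\sqrt n$ with
$$p\,\mathrm E\varphi=a_Y\big(1+O(e^{-c\ell})\big),\qquad p\,\mathrm E[\varphi\Theta_1\Theta_2]=a_Y\big(\langle\theta_1,\theta_2\rangle+O(e^{-c\ell})\big),$$
and with the following property. If $\sqrt K\le w\le\sqrt n\,e^{-\ell/10}$, $|F|\le1$, and $F(u,\cdot,\cdot)=0$ for $|u|>w$, then
$$p\,\mathrm EF(U,\Theta_1,\Theta_2)=p\,\mathrm E\Big[\varphi\int F(u,\Theta_1,\Theta_2)\,du\Big]+O(e^{-c\ell}a_Yw).$$

The same holds for a column given $\mathsf Y$, with $r\ell$ replacing $\ell$ in (a), and $n,a_X$ replacing $p,a_Y$ in (b).

*Proof.* It is likely that $\|\mathsf X\|\le C\sqrt n$, that $\|\mathsf X^T\mathbf 1\|_\infty\le n^{0.6}$, and that
$$\|\mathsf X^Tz\|^2=\big(1+O(e^{-\ell/10})\big)m\|z\|^2\tag{5}$$
whenever $z$ is a multiple of $\mathbf 1$ plus a $3N_*$-sparse vector. Indeed, (5) fails for one $z$ with probability at most $2\exp(-cme^{-\ell/5})$, while nets of these subspaces have $\exp(C\ell N_*)$ points in total.

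Write $U_0=\langle H_j,x\rangle=\mu+\sum_ha_h\mathsf Y_{jh}$, where $a=\mathsf X^Tx/s$. Then
$$\mu=\frac ns\big(1+O(e^{-c\ell})\big),\qquad\|a\|^2=\frac{n}{1+\sigma^2}\big(1+O(e^{-c\ell})\big),\qquad\|a\|_\infty\le e^{-c\ell}\sqrt n.$$
For any $z$, conditioning on $H_j$ shows that $\sum_ib_{ji}H_{ji}z_i$ has $L^q$ norm at most $Cq\|z\|$. Together with (5), this gives the tail bound for $\Theta_a$.

Let $A$ be the union of the supports of $\theta_1,\theta_2$, and put $V_0=n\sigma^2/(1+\sigma^2)$. Given $H_j$, the noise in $U$ from coordinates outside $A$ is Gaussian and independent of $\Theta_1,\Theta_2$. Its standard deviation is a convex $O(\sqrt\ell)$-Lipschitz function of the signs $\mathsf Y_{jh}$. Outside an event of probability $e^{-c\ell^2}$, its variance is therefore $V_0(1+O(e^{-c\ell}))$, and the noise from $A$ is at most $\ell^2\sqrt{N_*}$ in absolute value.

Let $\varphi$ be the $N(0,V_0)$ density evaluated at $U_0$. Outside the exceptional event, the density of $U$ on $[-w,w]$, given $H_j$ and the noise on $A$, equals
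$$\big(1+O(e^{-c\ell})\big)\varphi+O\big(e^{-c\ell^2}/\sqrt n\big).$$
To see this, treat $|U_0|\le\ell\sqrt n$ and $|U_0|>\ell\sqrt n$ separately. Since $a_Yw/p\ge e^{-C\ell}$, the formula for $F$ follows once $\mathrm E\varphi$ is known.

With $\zeta=-1/s+i\omega$, Fourier inversion gives $\varphi=\frac1{2\pi}\int e^{\zeta U_0+V_0\zeta^2/2}\,d\omega$. For $|\omega|\le\ell/\sqrt n$, expanding $\log\cosh$ gives
$$\mathrm Ee^{\zeta U_0+V_0\zeta^2/2}=e^{\zeta\mu+V_0\zeta^2/2}\prod_h\cosh(\zeta a_h)=e^{-\ell-n\omega^2/2}\big(1+O(e^{-c\ell})\big).\tag{6}$$
For larger $|\omega|$, the modulus is at most $e^{-V_0\omega^2/2}$ times the value at $\omega=0$. Integration gives $\mathrm E\varphi$. The case $\omega=0$, with $A$ empty, gives the first bound in (a) by Markov's inequality.

Finally, let $\theta$ be a unit vector supported on $A$, and put $a'=\mathsf X^T\theta/s$. Inserting the factor $\langle H_j,\theta\rangle^2$ in the expectation (6) multiplies it by
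$$\sum_ha_h'^2\big(1-\tanh^2(\zeta a_h)\big)+\Big(\frac{\langle\mathbf 1,\theta\rangle}s+\sum_ha'_h\tanh(\zeta a_h)\Big)^2=\frac1{1+\sigma^2}+O(e^{-c\ell}).$$
Here we used $|\langle a',a\rangle|\le e^{-c\ell}\sqrt n$, which follows from (5) by polarization. Large $|\omega|$ is treated as before. Apply the result to $\theta$ and to the coordinate vectors, and use
$$\mathrm E\big[\langle W_j,\theta\rangle^2\mid H_j\big]=\langle H_j,\theta\rangle^2+\sigma^2\sum_i\theta_i^2H_{ji}^2.$$
Polarization now gives $\mathrm E[\varphi\Theta_1\Theta_2]$. ∎

**Lemma 2.** For a suitable $\rho_0=\rho_0(r)>0$, the following are likely.

(a) For $K\le q\le n/\ell^2$, all blocks of $W$ and of $H$ with at most $2q$ rows and $2q$ columns have norm at most $\ell^2\sqrt q$.

(b) All blocks of $W$ with at most $\rho_0n$ rows and columns have norm at most $n/(40s)$.

(c) Each of $W\mathbf 1$ and $W^T\mathbf 1$ has at most $N_*/4$ entries below $n/(4s)$.

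(d) All rows and columns of $H$ have squared norm between $cn$ and $Cn$, and $\|b\circ H\|\le C\sqrt n$.

*Proof.* Part (d) follows from Bernstein's inequality and (4), since $\max|H_{ji}|\le\log n$ with probability $1-n^{-\omega(1)}$. Part (c) follows from Lemma 1(a) and conditional independence.

For (b), a net argument shows that any $\rho_0n$ rows of $\mathsf X$ or $\mathsf Y$ form a matrix of squared norm at most $C'(m+n\rho_0\log(er/\rho_0))$, with $C'$ absolute. Choose $\rho_0$ small. Then use (d), together with the fact that $m/n$ and $s/\sqrt n$ are small.

For (a), the choices of a block and of net points for its bilinear form number $e^{C\ell q}$. Split $H=H'+H''$, where $H'$ retains the entries of absolute value at most $\ell$. For fixed unit vectors on the block, the bilinear forms of $H$ and of $b\circ H'$ exceed $\ell^2\sqrt q/10$ with probability at most $e^{-c\ell^2q}$. This follows from Bernstein's inequality and from the Gaussian tail, respectively. A union bound handles these two matrices.

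If $\ell\ge(\log n)^{2/3}$, it is likely that $H''=0$. Otherwise, it is likely that all rows and columns of $H''$ have squared norm at most $ne^{-c\ell^2}+n^{2/3}$. Then (4) gives $\|b\circ H''\|\le\sqrt K$. ∎

We will use the following consequence of (a), for both $W$ and $W^T$. If $\delta$ is $q$-sparse, $K\le q\le n/\ell^2$, and $\lambda\ge\ell^2\|\delta\|$, then
$$\#\{j:|(W\delta)_j|>\lambda\}\le\ell^4q\|\delta\|^2/\lambda^2.\tag{7}$$

### 3.2 A Reference State

Let $\psi(u)=\max(-1,\min(1,u))$. The *soft iteration* starts from $x^0=\mathbf 1$ and is given by
$$u^t=Wx^t,\qquad y^t=\psi(u^t/\tau_Y),\qquad v^t=W^Ty^t,\qquad x^{t+1}=\psi(v^t/\tau_X).$$
We also run it with a set $J$ *deleted*, which means that the states of the neurons in $J$ are held at zero. The set $J$ consists of at most $M/2$ rows or at most $k/8$ columns. The resulting states do not depend on the deleted rows or columns.

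A triple of states $(x,y,x^+)$ is an *admissible step* if both of the following hold:

- With at most $M/2$ exceptions, $y_j=\operatorname{sgn}(Wx)_j$ whenever $|(Wx)_j|\ge\tau_Y$.
- With at most $k/8$ exceptions, $x_i^+=\operatorname{sgn}(W^Ty)_i$ whenever $|(W^Ty)_i|\ge\tau_X$.

Recall steps are admissible. So are soft steps, with or without deletion.

**Lemma 3.** It is likely that there is a set $\mathcal B$ of close states, at mutual distance at most $2k$, with the following properties.

(a) An admissible step from $\mathcal B$ ends in $\mathcal B$. If $(x,y,x)$ is admissible and $\operatorname{dist}(x,\mathbf 1)\le\rho_0n$, then $x\in\mathcal B$.

(b) The soft iteration converges to a limit $x^*\in\mathcal B$. With $J$ deleted, it converges to a limit $x^J\in\mathcal B$.

(c) Denote the limiting fields by $u^*,v^*$ and $u^J,v^J$, and let $|J|\le2$. For rows and for columns, respectively,
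$$\|(u^*-u^J)_J\|\le e^{-c\ell}\tau_Y,\qquad\|(v^*-v^J)_J\|\le C\ell^{-4}\min(\|v_J^*\|,\tau_X).$$

*Proof.* We work on the events of Lemmas 1 and 2.

*Step 1: states remain close.* Suppose $\operatorname{dist}(x,\mathbf 1)\le q\le\rho_0n$. By Lemma 2(b), at most $q/4$ entries of $W(x-\mathbf 1)$ exceed $n/(8s)$ in absolute value. By Lemma 2(c), each half of an admissible step thus takes distance $q$ from $\mathbf 1$ to distance at most $q/4+N_*/2$. So all soft iterates are within $3N_*/4$ of $\mathbf 1$, and the state $x$ in the second part of (a) is close.

*Step 2: comparison with the soft iteration.* Suppose that the following *window bounds* hold at time $t$, for $w\le\sqrt n\,e^{-\ell/9}$:
$$\#\{j:|u_j^t|\le w\}\le Ca_Yw\quad(w\ge\tau_Y),\qquad\#\{i:|v_i^t|\le w\}\le Ca_Xw\quad(w\ge\tau_X).\tag{8}$$
Let $(x,y,x^+)$ be admissible with $x$ close, and put $q=\max(k,\operatorname{dist}(x,x^t))$. Apply (7) with $\lambda=2\ell^2\sqrt q$. Apart from the exceptions in (7) and in admissibility, $y_j=y_j^t$ whenever $|u^t_j|>\tau_Y+\lambda$. Hence
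$$\operatorname{dist}(y,y^t)\le q':=q+\ell^4a_Y\sqrt q.\tag{9}$$
Now apply (7) to $y-y^t$, with $\lambda=6\ell^2q'/\sqrt q=6\ell^2\sqrt q+6\ell^6a_Y$. By (3),
$$\operatorname{dist}(x^+,x^{t+1})\le q/9+k/8+Ca_X(\tau_X+\lambda)\le q/2.\tag{10}$$

*Step 3: the effect of deletion.* As long as the earlier window bounds hold, (9) and (10) show that deletion changes $x^t$ by a $k$-sparse vector $\delta x^t$, and $y^t$ by a $2M$-sparse vector $\delta y^t$. Put $\Gamma=2\ell^2\sqrt M$ and $\gamma=\Gamma^2/(\tau_X\tau_Y)=\ell^{-4}$.

For a set $J$ of at most $k$ rows, Lemma 2(a) gives
$$\|\delta y^t\|\le\sqrt{|J|}+\Gamma\|\delta x^t\|/\tau_Y,\qquad\|\delta x^{t+1}\|\le\Gamma\|\delta y^t\|/\tau_X.$$
Thus $\|\delta x^t\|\le2\Gamma\sqrt{|J|}/\tau_X$. Since $\Gamma/\tau_X\le e^{-c\ell}$ by (3),
$$\|\delta u^t_J\|\le\ell^2\sqrt k\,\|\delta x^t\|\le e^{-c\ell}\tau_Y\sqrt{|J|}.\tag{11}$$
For a set of columns, the same reasoning gives
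$$\|\delta x^{t+1}\|\le\|x_J^{t+1}\|+\gamma\|\delta x^t\|,\qquad\|\delta v_J^t\|\le\gamma\tau_X\|\delta x^t\|\le2\gamma\tau_X\sqrt{|J|}.\tag{12}$$

*Step 4: proof of the window bounds.* We prove them in the order $u^0,v^0,u^1,\dots$, up to time $t_0=\lceil\log_2(4N_*/k)\rceil=O(\ell)$. For numbers $0\le f_j\le B$,
$$\Big(\sum_jf_j-qB\Big)_+^q\le\sum_{j_1,\dots,j_q\text{ distinct}}f_{j_1}\cdots f_{j_q}.\tag{13}$$
Take $f_j=e^{-|u^t_j|/w}$ and $q=\lceil\ell^2K\rceil$, and suppose that the earlier window bounds hold. By (11), the product over a set $J$ is at most $e^q$ times the same product computed with $J$ deleted.

Given $\mathsf X$ and the other rows, the factors of the latter product are independent. By Lemma 1, each has mean at most $3a_Yw/p$ whenever the deleted iterate is close. Here and below, such exponential weights may be cut off at $|u|=\ell^2w$, with error at most $e^{-\ell^2}$.

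Markov's inequality gives $\sum_jf_j\le Ca_Yw$, except with probability $e^{-q}$. Columns are treated with (12), using $q\le a_X\tau_X$. A union bound over $O(\ell)$ times and $O(\ell)$ dyadic widths shows that (8) is likely for all $t\le t_0$.

*Step 5: conclusion.* Let $\mathcal B$ consist of the states within distance $k$ of $x^{t_0}$. Iterating (10) proves the second part of (a), and puts every deleted iteration in $\mathcal B$ at time $t_0$. Applied to the sequence $(x^{t+1})$, it gives $\operatorname{dist}(x^{t_0+1},x^{t_0})\le k/2$. One more use of (10) proves the first part of (a).

Two soft steps from $\mathcal B$ have $y$-states at distance at most $4M$, by (9). So the soft map, with or without deletion, is a Euclidean $\gamma$-contraction of the closed set $\mathcal B$. This proves (b). The inequalities of Step 3 also apply to the limits. For columns they give $\|x^*-x^J\|\le2\|x^*_J\|$, and (c) follows. ∎

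If a limit does not exist, we define it to be $\mathbf 1$. Put
$$g=v^*-Rx^*,\qquad N(a)=\#\{i:|g_i|\le aR\}.$$
Since $x^*=\psi(v^*/\tau_X)$, we have $g_i=(1+O(\ell^{-9}))v_i^*$.

**Lemma 4.** With high probability:

(a) $\sum_je^{-|u_j^*|/\tau_Y}=2a_Y\tau_Y\big(1+O(e^{-c\ell})\big)$.

(b) $|N(a)-aK|\le\eta K$ for $a\in\{1-2\eta,\,1+\eta\}$, and $N(\ell^{-3})\le K/\ell^2$.

(c) Every state in $\mathcal B$ is within distance $N_0:=2\ell ne^{-r\ell}$ of $\mathbf 1$.

*Proof.* Delete one or two neurons and apply Lemmas 3(c) and 1(b). The failure of a likely event has a negligible effect on these moments. The sum in (a) has mean $2a_Y\tau_Y(1+O(e^{-c\ell}))$, and its variance is at most $e^{-c\ell}$ times its squared mean. For $\ell^{-3}\le a\le2$,
$$\mathrm EN(a)=aK\big(1+O(\ell^{-4})\big),\qquad\operatorname{Var}N(a)\le CK+C\ell^{-4}K^2.$$
By Lemmas 3(c) and 1(a), the expected number of $i$ with $v_i^*\le2\tau_X$ is at most $Cne^{-r\ell}$. These $i$ include all those with $x_i^*\ne1$.

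By passing to subsequences, we may assume that $\ell\to\infty$ or that $\ell$ is bounded. In the first case, the Chebyshev and Markov inequalities finish the proof.

In the second case, $K\asymp n$ and all thresholds are of order $\sqrt n$. We bound the indicators above and below by Lipschitz functions. It then suffices to show that, for bounded Lipschitz $\chi$, the sums
$$\Phi=\sum_j\chi(u_j^*/\sqrt n)\qquad\text{and}\qquad\Phi=\sum_i\chi(v_i^*/\sqrt n)$$
are w.h.p. within $o(n)$ of their means. For the rest of this proof, constants may depend on every fixed parameter.

We have $\|W\|,\|\mathsf X\|,\|\mathsf Y\|\le C\sqrt n$ with probability $1-n^{-\omega(1)}$, and the iteration converges geometrically on the event of Lemma 3. At the cost of an arbitrarily small multiple of $n$, we may therefore stop at a fixed time and replace $\psi,\chi$ by functions with two bounded derivatives.

Row $j$ acts on the iteration with $j$ deleted by adding $y_j^tW_j$ to $v^t$. To first order, it changes the other fields, divided by $\sqrt n$, by a bounded number of terms $y_j^t\Delta$. Here $\Delta=LW_j/\sqrt n$, and each matrix $L$ has bounded norm and does not depend on row $j$.

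Given $\mathsf X$, we have $\mathrm E\langle W_j,\theta\rangle^4\le C\|\theta\|^4$ for all $\theta$. Therefore $\mathrm E\|\Delta\|_4^4\le C/n$. Also $\mathrm E\langle\Delta,z\rangle^2\le C$ for every $z$ that has bounded entries and does not depend on row $j$. By Taylor's formula and induction on time, the remainder has Euclidean norm at most $C\sum\|\Delta\|_4^2$. So deleting row $j$ changes $\Phi$ by $O(1)$ in mean square.

The Efron–Stein inequality gives $\mathrm E\operatorname{Var}(\Phi\mid\mathsf X)\le Cn$. Using columns, we get $\mathrm E\operatorname{Var}(\Phi\mid\mathsf Y)\le Cn$. The independent variables $\mathrm E[\Phi\mid\mathsf X]$ and $\mathrm E[\Phi\mid\mathsf Y]$ are thus within $C\sqrt n$ of each other in $L^2$. Hence $\operatorname{Var}\Phi\le Cn$. ∎

### 3.3 The Reaction Term

Call a vector $z\in\mathbb R^n$ *negligible* if $\|z_S\|\le e^{-c\ell}R\sqrt K$ for all $|S|\le4k$. With a smaller $c$, all but $e^{-c\ell}K$ entries of such a vector are at most $e^{-c\ell}R$ in absolute value.

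**Lemma 5.** With high probability, simultaneously for all states $z$ with $\operatorname{dist}(z,x^*)\le4k$,
$$W^T\operatorname{sgn}(Wz)=g+Rz+\text{a negligible vector}.\tag{14}$$
Any values in $[-1,1]$ may be used for $\operatorname{sgn}0$.

*Proof.* Write $\tau=\tau_Y$ and $\delta=z-x^*$, so that $\|\delta\|\le4\sqrt k$. For a $4k$-sparse unit vector $\theta$, put $\Theta=W\theta$ and $\Delta=W\delta$. Since $\theta$ can be replaced by $-\theta$, it suffices to prove, uniformly in $\theta$ and $\delta$, that
$$\sum_j\Theta_j\big[\operatorname{sgn}(u_j^*+\Delta_j)-\psi(u_j^*/\tau)\big]\le R\langle\theta,\delta\rangle+e^{-c\ell}R\sqrt K.\tag{15}$$

Let $\bar\Theta$ and $\bar\Delta$ denote truncation to $[-\ell^3,\ell^3]$ and $[-\tau,\tau]$, respectively. With $\kappa=e^{-\ell/2}$, define
$$F(u,\Theta,\Delta)=\bar\Theta\Big[\psi\Big(\frac{u+\bar\Delta}{\kappa\tau}\Big)-\psi\Big(\frac u\tau\Big)\Big]+\ell^3\Big(2-\frac{|u+\bar\Delta|}{\kappa\tau}\Big)_+.$$
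On rows where no truncation occurs, $F$ dominates the summand in (15). By (7), truncation occurs on at most $2k$ rows. By Lemma 2(a) and (3), these cause an error $O(\ell^3k)\le e^{-c\ell}R\sqrt K$.

We have $|F|\le4\ell^3$, $F=0$ for $|u|>2\tau$, and $\int F\,du=2\bar\Theta\bar\Delta+4\ell^3\kappa\tau$. Put
$$f=F+\ell^4e^{-|u|/\tau}.$$
Then $0<f\le2\ell^4$, and $\log f$ is $(C/\kappa)$-Lipschitz in $(u/\tau,\Theta,\Delta/\tau)$. For fixed $\theta,\delta$, and a fixed close state in place of $x^*$, Lemma 1 gives
$$p\,\mathrm Ef=\big(1+O(e^{-c\ell})\big)\mu(\theta,\delta),\qquad\mu(\theta,\delta):=R\big(\langle\theta,\delta\rangle+\ell^4\tau\big).\tag{16}$$
The tail bound in Lemma 1(a) removes the truncation in this computation.

We now handle the dependence of $x^*$ on the rows. Let $f_j=f(u^*_j,\Theta_j,\Delta_j)$ and $q=\lfloor\sqrt{kM}\rfloor$. Both $k/q$ and $q/M$ are at most $e^{-c\ell}$.

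For a set $J$ of $q$ rows, Lemma 3 shows that $x^*$ is a close state within distance $2k$ of $x^J$. Choose a net of such states with Euclidean mesh $e^{-\ell}\sqrt k$. Choose nets for $\delta$ and $\theta$ with meshes $e^{-\ell}\sqrt k$ and $e^{-\ell}$. The product net has $e^{C\ell k}$ points and does not depend on the rows in $J$.

By Lemma 2(a), $\sum_{j\in J}|\langle W_j,z'\rangle|\le\ell^2q\|z'\|$ for every $8k$-sparse $z'$. Passing to the net therefore changes $\prod_{j\in J}(f_j/\mu)$ by a factor at most $\exp(qe^{-c\ell})$. At each net point the factors are conditionally independent, and (16) applies.

Sum over the net and over the at most $p^q$ tuples in (13). With $\mathcal E$ denoting the events of Lemmas 1–3, we obtain
$$\mathrm E\bigg[1_{\mathcal E}\sup_{\theta,\delta}\Big(\frac{(\sum_jf_j-2\ell^4q)_+}{\mu(\theta,\delta)}\Big)^q\bigg]\le\exp\big(C\ell k+qe^{-c\ell}\big).$$
By Markov's inequality, w.h.p. $\sum_jf_j\le(1+e^{-c\ell})\mu(\theta,\delta)$ for all $\theta,\delta$. Subtracting $\ell^4$ times the sum in Lemma 4(a) proves (15). ∎

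## 4 Analysis on the Number of Fixed Points

Equation (14) suggests that a neuron with $|g_i|<R$ is stable in both of its states, and there are about $K$ such neurons. However, the exceptional coordinates in (14) depend on $z$, and one unstable neuron is enough to violate (2). The lower bound therefore needs a separate argument.

### 4.1 Upper Bound

Let $I=\{i:|g_i|\le(1+\eta)R\}$ and $x^\circ=\operatorname{sgn}g$, with $+1$ chosen at zeros.

**Lemma 6.** With high probability, every fixed point counted by $\mathcal N$ agrees with $x^\circ$ outside $I$, except in at most $e^{-c\ell}K$ places. Each assignment of signs to $I$ extends to at most $2^{\eta K}$ such fixed points, and $\mathcal N\le2^{(1+3\eta)K}$.

*Proof.* Such a fixed point has $x\in\mathcal B$, by Lemma 3(a). By (2) and (14), $x_ig_i\ge-(1+\eta)R$ for all but $e^{-c\ell}K$ indices. This proves the first claim. There are at most $\exp(C\ell e^{-c\ell}K)\le2^{\eta K}$ possible exceptional sets.

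When $H$ has no zero row, almost surely no $(Wx)_j$ vanishes for any bipolar $x$. So $x$ determines $y$. Finally, $|I|\le(1+2\eta)K$ by Lemma 4(b). ∎

### 4.2 Lower Bound

We first find one fixed point that follows the signs of $g$.

**Lemma 7.** With high probability, there is a fixed point with $x\in\mathcal B$ and
$$\sum_{i:\,x_i\ne x_i^\circ}|g_i|\le e^{-c\ell}RK.$$

*Proof.* An admissible step leads from $x^*$ to $x^\circ$, so $x^\circ\in\mathcal B$. Let $x$ maximize $\|Wx\|_1$ over the bipolar states of $\mathcal B$. Put $y=\operatorname{sgn}(Wx)$ and $x^+=\operatorname{sgn}(W^Ty)\in\mathcal B$. Then
$$\|Wx^+\|_1\ge\|W^Ty\|_1\ge y^TWx=\|Wx\|_1.$$
Equality must hold, so $(x,y)$ satisfies (2).

Integrate (14) along the segment from $x^\circ$ to $x$. The term $Rz$ contributes nothing, because $\|x\|=\|x^\circ\|$. Hence
$$0\le\|Wx\|_1-\|Wx^\circ\|_1\le\langle g,x-x^\circ\rangle+e^{-c\ell}RK,$$
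which is the claim. ∎

Next we isolate a part of the weight noise that acts as an independent external field. Put $\beta=\ell^2R/\sqrt n$ and write $b=\sqrt{1-\beta^2}\,b'+\beta b''$, where $b',b''$ are independent copies of $b$. Define
$$E=\beta\,b''\circ H,\qquad\mathcal F=\{j:((W-E)\mathbf 1)_j\ge3\sqrt n\},\qquad\xi_i=\sum_{j\in\mathcal F}E_{ji}.$$
The set $\mathcal F$ depends only on $H$ and $b'$.

**Lemma 8.** There is a vector $\bar g$, determined by $H$, $b'$, the rows of $b''$ outside $\mathcal F$, and independent auxiliary randomness, such that the following hold w.h.p.

(a) $\|E\|\le C\ell^2R$ and $|\mathcal F^c|\le N_*$. Also $|\xi_i|\le\ell^3R$ for all but $e^{-c\ell}K$ indices.

(b) For every state $x$ with $\operatorname{dist}(x,\mathbf 1)\le N_0$, all but $e^{-c\ell}K$ rows $j\in\mathcal F$ have $(Wx)_j\ge\sqrt n$.

(c) The vector $\hat g=\bar g+\xi$ differs from $g$ by a negligible vector.

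*Proof.* The norm bound follows from (4). Given $H$ and $b'$, each of $\xi$ and $E\mathbf 1$ has independent centered Gaussian entries, with standard deviations at most $C\ell^2R$. An entry exceeds $\ell^3R$ in absolute value with probability at most $e^{-c\ell^2}$. By Chebyshev's inequality, w.h.p. at most $e^{-\ell}K$ entries do so. With Lemma 2(c), this proves (a).

For (b), write $Wx=(W-E)\mathbf 1+E\mathbf 1+W(x-\mathbf 1)$. By (7), the last term exceeds $\sqrt n$ in absolute value on at most
$$4\ell^4N_0^2/n=16\,\ell^6ne^{-2r\ell}\le e^{-c\ell}K$$
rows. Since $\ell^3R\le\sqrt n$, part (b) follows.

For (c), resample the rows of $b''$ in $\mathcal F$. This gives $\tilde W,\tilde E,\tilde\xi$. Jointly with $\mathcal F$, they have the same law as $W,E,\xi$, so all preceding results apply to them. Let $(z,\tilde y)$ be the fixed point of $\tilde W$ given by Lemma 7, or an arbitrary fixed choice if that lemma fails. Define
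$$\bar g=\tilde W^T\tilde y-Rz-\tilde\xi.$$

By Lemma 4(c), part (b) applies to $z$ for both matrices. Hence $\tilde y$ equals $\operatorname{sgn}(Wz)$, and equals $+1$ on $\mathcal F$, with at most $e^{-c\ell}K$ exceptions. The bounds on $\|E\|$ and $\|\tilde E\|$ then give
$$W^T\tilde y=\tilde W^T\tilde y+\xi-\tilde\xi+z'=\hat g+Rz+z',\qquad\|z'\|\le e^{-c\ell}R\sqrt K.\tag{17}$$
So $W^T\tilde y$ and $\tilde W^T\tilde y$ differ by less than $\tau_X$ in all but $k/8$ coordinates. Thus $(z,\tilde y,z)$ is admissible for $W$, and $z\in\mathcal B$ by Lemma 3(a).

By Lemma 2(a) and (3), the vector $W^T(\tilde y-\operatorname{sgn}(Wz))$ is negligible. Comparing (17) with (14) proves (c). ∎

**Lemma 9.** With high probability, $\mathcal N\ge2^{(1-7\eta)K}$.

*Proof.* Let $D=\{i:|\hat g_i|\le(1-\eta)R\}$. For a set $S$ of columns and a set $T$ of rows, each of size at most $2K/\ell^2$, put
$$\xi_i^{(T)}=\sum_{j\in\mathcal F\setminus T}E_{ji},\qquad Q_i=\sum_{j\in\mathcal F\setminus T}H_{ji}^2.$$
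Let $\mathcal A_{S,T}$ be the event that the following three conditions hold.

1. $|D\setminus S|\ge(1-4\eta)K$, $\ \min_iQ_i\ge cn$, and $\max_j\sum_{i\in D}H_{ji}^2\le\ell^4K$.
2. $|\xi_i^{(T)}|\le2\ell^3R$ for $i\in D\setminus S$.
3. Some fixed point $(x,y)$ counted by $\mathcal N$ satisfies $(Wx)_j\ge\sqrt n$ for $j\in\mathcal F\setminus T$, and
$$x_i=\operatorname{sgn}\hat g_i,\qquad x_i\big((W^Ty)_i-\hat g_i\big)\ge(1-\eta)R\qquad\text{for }i\in D\setminus S.$$

*Step 1: w.h.p. some $\mathcal A_{S,T}$ occurs.* Take the fixed point of Lemma 7. Let $T$ be its set of exceptional rows in Lemma 8(b), so that $|T|\le e^{-c\ell}K$. Then $\xi-\xi^{(T)}$ is negligible, by the bound on $\|E\|$. Let $S$ consist of:

- the indices with $|g_i|\le\ell^{-3}R$ or $x_i\ne x_i^\circ$;
- the indices with $|\xi_i|>\ell^3R$;
- the exceptional coordinates of the negligible vectors $\xi-\xi^{(T)}$, $\ \hat g-g$ and $W^Ty-g-Rx$.

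By Lemmas 4(b), 5, 7 and 8, we have $|S|\le2K/\ell^2$, and conditions 2 and 3 hold. Lemmas 4(b) and 8(c) give $|D\setminus S|\ge(1-4\eta)K$ and $|D|\le2K$. The rest of condition 1 follows from Lemma 2(a),(d), since at most $2N_*$ rows lie outside $\mathcal F\setminus T$.

*Step 2: conditioning.* Now fix deterministic sets $S,T$. Condition on everything except the rows of $b''$ in $\mathcal F\setminus T$. We may assume $\min_iQ_i\ge cn$, since otherwise $\mathcal A_{S,T}$ fails. Gaussian regression gives
$$E_{ji}=\xi_i^{(T)}H_{ji}^2/Q_i+E_{ji}^\perp\qquad(j\in\mathcal F\setminus T).\tag{18}$$
The $\xi_i^{(T)}$ are independent centered Gaussians with standard deviations at least $c\ell^2R$. They are independent of $E^\perp$, and each $\hat g_i-\xi_i^{(T)}$ is already fixed.

Condition further on $E^\perp$, on $D$, and on $\xi_i^{(T)}$ for $i\notin D\setminus S$. Call the set of remaining outcomes a *fibre*. On a fibre, the $\hat g_i$ with $i\in D\setminus S$ are independent Gaussians conditioned on $|\hat g_i|\le(1-\eta)R$.

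If the fibre meets $\mathcal A_{S,T}$, condition 2 shows that the centers of these Gaussians are at most $3\ell^3R$ in absolute value. Their densities then vary by a factor $1+O(1/\ell)$ over the interval. So each sign pattern of $\hat g$ on $D\setminus S$ has conditional probability at most
$$\big(\tfrac12+O(1/\ell)\big)^{(1-4\eta)K}\le2^{-(1-5\eta)K}.\tag{19}$$

*Step 3: fixed points transfer along a fibre.* Take an outcome in $\mathcal A_{S,T}$, with matrix $W'$, field $\hat g'$ and fixed point $(x,y)$ as in condition 3. Let $W,\hat g$ belong to any outcome in the same fibre. We claim that $(x,y)$ is also a fixed point of $W$.

Rows outside $\mathcal F\setminus T$ are unchanged. By (18) and condition 1, the field of a row in $\mathcal F\setminus T$ changes by at most $CR\ell^4K/n<\sqrt n$. That field stays positive, and $y_j=+1$.

Since $y=+1$ on $\mathcal F\setminus T$, equation (18) also gives
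$$W^Ty-W'^Ty=\hat g-\hat g'.$$
The right side vanishes outside $D\setminus S$. For $i\in D\setminus S$,
$$x_i(W^Ty)_i=x_i\big((W'^Ty)_i-\hat g_i'\big)+x_i\hat g_i\ge(1-\eta)R-|\hat g_i|\ge0.$$
This proves the claim.

*Step 4: counting.* By condition 3, different sign patterns of $\hat g'$ on $D\setminus S$ give different vectors $x$. Suppose that a fibre contains an outcome with $\mathcal N<2^{(1-7\eta)K}$. By Step 3, the part of $\mathcal A_{S,T}$ in this fibre has fewer than $2^{(1-7\eta)K}$ sign patterns. By (19),
$$\mathrm P\big(\mathcal A_{S,T}\cap\{\mathcal N<2^{(1-7\eta)K}\}\big)\le2^{-2\eta K}.$$
There are at most $\exp(CK/\ell)\le2^{\eta K}$ choices of $(S,T)$. Since $K\to\infty$, a union bound and Step 1 finish the proof. ∎

### 4.3 The Count and Error Correction

We can now combine the two bounds.

**Theorem 1.** Fix $r>1$, $\sigma>0$ and $\varepsilon>0$, and consider the BAM of Section 2 with $p=rn$ and Gaussian multiplicative weight noise. There is $\alpha_0=\alpha_0(\varepsilon,r,\sigma)>0$ with the following property. If $m\le\alpha_0n$ and the quantity $K$ in (1) tends to infinity, then w.h.p.
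$$(1-\varepsilon)K\le\log_2\mathcal N\le(1+\varepsilon)K.$$
Moreover, w.h.p. there are a bipolar vector $x^\circ$ and a set $I$ of $F_X$ neurons, with $\big||I|-K\big|\le\varepsilon K$, such that:

(a) every fixed point counted by $\mathcal N$ agrees with $x^\circ$ outside $I$ in all but $\varepsilon K$ places;

(b) all but a vanishing fraction of the $2^{|I|}$ sign assignments to $I$ agree with one of these fixed points in all but $\varepsilon K$ places.

*Proof.* Choose $\eta$ small in terms of $\varepsilon$, and choose $\alpha_0$ so that $\ell\ge\ell_0$. Lemmas 4, 6 and 9 give the count, the size of $I$, and (a).

The same lemmas show that the restrictions of the fixed points to $I$ fill a fraction at least $2^{-10\eta K}$ of the cube $\{\pm1\}^I$. Let $Z$ be the Hamming distance from a uniform vertex to this set. The bounded differences inequality gives $\mathrm P(Z=0)\le\exp(-2(\mathrm EZ)^2/|I|)$, so $\mathrm EZ\le C\sqrt\eta\,K$. The same inequality gives $\mathrm P(Z>\mathrm EZ+\sqrt\eta\,K)\to0$. This proves (b). ∎

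Two special cases follow. If $m=o(n)$ and $K\to\infty$, then $(\log_2\mathcal N)/K\to1$ in probability. If $m=\lfloor\alpha n\rfloor$ with fixed $0<\alpha\le\alpha_0$, then w.h.p.
$$\frac1n\log_2\mathcal N=\big(1\pm\varepsilon+o(1)\big)\,\frac{2\sqrt r}{\pi}\exp\Big(-\frac{1+r}{2(1+\sigma^2)\alpha}\Big).$$

By Step 1 of Lemma 3, recall from any input with at most $\rho_0n$ errors ends at a fixed point counted by $\mathcal N$. Conversely, each of these fixed points is the output when it is used as the input. So $\mathcal N$ is exactly the number of different answers that the memory gives to such noisy versions of one library pattern.

## 5 Conclusion

We have counted the fixed points near a library pair in a lightly loaded BAM with unequal layers and Gaussian multiplicative weight noise. Once $K$ is large, their number is $2^{(1\pm\varepsilon)K}$, and they approximately fill a cube of dimension $K$. Recall removes most input errors, but about $K$ bits of the output can still depend on the input, however long the iteration runs. The case $r<1$ follows by exchanging the layers.

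The relative error $\varepsilon$ is shown to vanish only as the load tends to zero, and we have not estimated $\alpha_0$. The proof uses unequal layers through (3), and it uses Gaussian noise most essentially in Lemma 1 and in (18). Equal layers, the Hopfield network, noiseless weights and other noise distributions are not covered. We have also not determined how a random noisy input selects among the fixed points.

## References

1. Kosko, B.: Bidirectional associative memories. IEEE Trans. Syst. Man Cybern. 18, 49–60 (1988)
2. Leung, C.S., Sum, P.F., Wong, T.-T.: Analysis on bidirectional associative memories with multiplicative weight noise. In: ICONIP 2007, Part I, LNCS 4984, pp. 289–298 (2008)
3. McEliece, R.J., Posner, E.C., Rodemich, E.R., Venkatesh, S.S.: The capacity of the Hopfield associative memory. IEEE Trans. Inform. Theory 33, 461–482 (1987)
4. Newman, C.M.: Memory capacity in neural network models: rigorous lower bounds. Neural Networks 1, 223–238 (1988)
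5. Komlós, J., Paturi, R.: Convergence results in an associative memory model. Neural Networks 1, 239–250 (1988)
6. Shouno, H., Kido, S., Okada, M.: Analysis of bidirectional associative memory using SCSNA and statistical neurodynamics. arXiv:cond-mat/0402126 (2004)
7. Barra, A., Catania, G., Decelle, A., Seoane, B.: Thermodynamics of bidirectional associative memories. J. Phys. A 56 (2023)
8. Gardner, E.: Structure of metastable states in the Hopfield model. J. Phys. A 19, L1047–L1052 (1986)
9. Ali, A., Boursier, J., Chen, H.-B., Ho, F.-H., Issa, V., Mourrat, J.-C.: Free energy of the Hopfield model. arXiv:2611.03306 (2026)
10. Thouless, D.J., Anderson, P.W., Palmer, R.G.: Solution of 'Solvable model of a spin glass'. Phil. Mag. 35, 593–601 (1977)
11. Shiino, M., Fukai, T.: Self-consistent signal-to-noise analysis and its application to analogue neural networks with asymmetric connections. J. Phys. A 25, L375–L381 (1992)
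12. Mézard, M., Parisi, G., Virasoro, M.A.: Spin Glass Theory and Beyond. World Scientific (1987)
13. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. of Math. 194, 795–815 (2021)
14. Park, J., Pham, H.T.: A proof of the Kahn–Kalai conjecture. J. Amer. Math. Soc. 37, 235–243 (2024)
15. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
16. Bandeira, A.S., van Handel, R.: Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44, 2479–2506 (2016)
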